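# The Value of a Pre-Trained Q-function: Optimal Regret for Trusted and Untrusted Reuse in Tabular Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reusing a $Q$-function from an earlier task is a standard way to speed up reinforcement learning. Existing theory gives upper bounds on the resulting regret, but does not say how much a given $Q$-function is worth. We answer this in two settings.

When the $Q$-function comes with valid error bars, we give a formula for the minimax regret. It is tight up to one logarithmic factor for every pattern of error bars, every horizon and every number of episodes.

When the $Q$-function cannot be trusted, we show that checking it can be much cheaper than relearning it. One algorithm keeps the minimax regret of learning from scratch on every task, up to logarithms. If the $Q$-function is accurate, the number $SA$ of state-action pairs in its leading term is replaced by the coverability coefficient $C$. More generally, the product of the two guarantees scales with $\sqrt{CSA}$, where earlier work obtained $SA$. A lower bound shows that this dependence on $C$ and $S$ is optimal.

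## 1 Introduction

An agent that learns a tabular Markov decision process (MDP) from scratch has minimax regret of order $\sqrt{H^2SAT}$, up to logarithms [2, 19]. Here $S$, $A$, $H$ and $T$ count states, actions, steps per episode and total steps. Transfer learning tries to lower this cost using a source task [13]. In *$Q$-function reuse*, the object transferred is a table of action values.

Tkachuk, Subramanian and Taylor [14] studied reuse for optimistic $Q$-learning [5]. They proved regret $\tilde O(\sqrt{H^2T})$ when the table is exact except for one known entry at the first step. They asked about more wrong entries, about approximately correct entries, and about an agent that cannot assume any entry is correct.

Golowich and Moitra [3] obtained regret $\tilde O(\sqrt{H^5|F|T})$ when the table does not underestimate optimal actions, where $F$ is an unknown set of misleading entries. A robust version has regret $\tilde O(\sqrt{H^{10}SAT/\lambda})$ for arbitrary tables, and pays an extra $\tilde O(\sqrt{\lambda H^{10}SAT})$ for good ones. If the first guarantee is to scale as $\sqrt{SAT}$, the second does too, and the benefit of transfer disappears. For multi-armed bandits, a trade-off of this kind is unavoidable [8]. Other work prunes states using approximate values [4], or transfers data instead of values [16].

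This leaves the following question.

> Given a pre-trained $Q$-function, what is the smallest regret that any algorithm can achieve with it, and how much of that gain survives if we insist on protection against negative transfer?

Theorem 1 answers the first part for every pattern of error bars. The regret is governed by the decisions that the error bars leave open, which can be far fewer than the inaccurate entries.

Theorems 2 and 3 address the second part. The bandit trade-off is forced when the agent can steer itself to any state it likes. When it has less control, errors can be detected in aggregate. In the setting of [14], we obtain a leading term $\tilde O(\sqrt{H^3CT})$ when the table is right, and regret $\tilde O(\sqrt{H^2SAT})$ however wrong it is. Since $C\le A^H$, the former is bounded independently of the number of states.

## 2 Preliminaries

A *node* $z=(x,h)$ is a state together with a step $h\in[H]$. An *entry* $e=(z,a)$ is a node together with an action. There are $N=SAH$ entries. Playing an entry at step $h$ produces a random pair $(r,z')$. Here $r$ is the reward, and $z'$ is a node at step $h+1$ or the terminal symbol $\bot$. At step $H$ it is always $\bot$. Each episode starts at a node $z_1$ of step 1, drawn from a fixed distribution. All these distributions are unknown.

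A *target* is such an MDP in which the total reward from any entry onward lies in $[-B,B]$ almost surely, under any policy. The setting of [14], with deterministic rewards in $[0,1]$, is a special case with $B=H$.

Let $J(\pi)$ be the expected return of a policy $\pi$, and let $J^*$ be its maximum. The *loss* of $\pi$ is $J^*-J(\pi)$. We write $Q^*$ and $V^*$ for the optimal value functions. Over $K$ episodes, with $T=KH$,
$$\mathrm{Regret}(K)=KJ^*-\mathbb E[\text{total reward}].$$

Let $d_\pi(e)$ be the probability that $\pi$ plays $e$. The *coverability coefficient* [17] is
$$C=\max_h\sum_{e\text{ at step }h}\max_\pi d_\pi(e).$$
Clearly $1\le C\le SA$. Comparing each policy with the uniform one gives $C\le A^H$.

For a table $f$, let $\pi_f$ be its greedy policy, with ties broken in a fixed order. Put $V_f(z)=\max_af(z,a)$ and $V_f(\bot)=0$. The *gaps* and *residuals* of $f$ are
$$g_f(z,a)=V_f(z)-f(z,a),\qquad \rho_f(e)=\mathbb E[r+V_f(z')\mid e]-f(e).$$
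Telescoping along an episode gives
$$J(\pi)=\mathbb E V_f(z_1)-\langle d_\pi,g_f\rangle+\langle d_\pi,\rho_f\rangle. \tag{1}$$
Taking $f=Q^*$ shows that regret is the expected sum of the gaps $V^*(z)-Q^*(z,a)$ of the entries played.

We set $\iota=c_0\log(2NK)$ for a large absolute constant $c_0$, and $\tilde O$ hides powers of $\iota$. "With high probability" means except with probability $(2NK)^{-3}$.

In algorithms and proofs we rescale so that $B=1$. Any sum of consecutive rewards then lies in $[-2,2]$. We regard the outcomes of each entry as an i.i.d. sequence drawn in advance, independently across entries.

## 3 Results

### 3.1 Trusted reuse

An *envelope* is a pair of tables $L\le U$, such as a pre-trained $Q$-function plus or minus its error bars. A target is *consistent* with the envelope if $L\le Q^*\le U$.

Fix a node $z$ and a tolerance $\varepsilon\ge0$, and let $\ell(z)=\max_aL(z,a)$.

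- Action $a$ is *$\varepsilon$-safe* if $L(z,a)+\varepsilon\ge U(z,b)$ for all $b\ne a$.
- Action $a$ is an *$\varepsilon$-contender* if $U(z,a)>\ell(z)+\varepsilon$.

Let $w(z,\varepsilon)$ be zero if $z$ has a safe action, and the number of contenders otherwise. Put $w_h(\varepsilon)=\sum_x w((x,h),\varepsilon)$. This is a nonincreasing, right-continuous step function. Define
$$\Gamma=\min\Bigg\{BK,\ \min_{\varepsilon_1,\dots,\varepsilon_H\ge0}\Bigg[K\sum_h\varepsilon_h+B\sqrt{K\sum_hw_h(\varepsilon_h)}\Bigg]\Bigg\}. \tag{2}$$

The minimizing tolerances can be found by dynamic programming over the integer $\sum_hw_h\le N$. They determine a *shortlist* $D(z)$ at every node. It is a single safe action if one exists. Otherwise it consists of the contenders and one maximizer of $L(z,\cdot)$.

Call $z$ a *decision node* if $|D(z)|\ge2$, and let $n$ be the total size of the shortlists at decision nodes. The *outcome* of playing a shortlisted entry at a decision node is $(\bar r,z')$. Here $z'$ is the next decision node or $\bot$, and $\bar r$ is the reward collected on the way. The outcomes of each entry are grouped into consecutive *batches* of sizes $1,2,4,\dots$

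**Algorithm 1: Learning on shortlists.** Set $\lambda=\min\{1/100,\ \iota\sqrt{n/K}\}$. In each episode:

1. Set $V(\bot)=0$ and go backward through the decision nodes. If entry $e$ has no complete batch, set $Q(e)=1$. Otherwise take its latest complete batch, of size $b$, and set
$$Q(e)=\operatorname{clip}_{[-1,1]}\ \frac1\lambda\log\Bigg(\frac1b\sum_{(\bar r,z')\in\text{batch}}e^{\lambda(\bar r+V(z'))}+\frac{7\iota}b\Bigg).$$
Set $V(z)=\max_{a\in D(z)}Q(z,a)$.
2. Act greedily at decision nodes. Elsewhere, play the only shortlisted action.

**Theorem 1 (Trusted reuse).** *For every envelope and every $K$:*

*(a) Algorithm 1 has regret $O(\iota\Gamma)$ on every consistent target.*

*(b) If $L$ and $U$ take values in $[-B/3,B/3]$, every algorithm has regret $\Omega(\Gamma)$ on some consistent target.*

Three cases illustrate the formula.

- If every interval is $[-B/3,B/3]$ and $A\ge2$, then $\Gamma$ has order $B\min\{K,\sqrt{SAHK}\}$, the rate for learning from scratch.
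- If $m$ intervals are arbitrary and the others have width at most $\varepsilon$, then $\Gamma\le B\sqrt{mK}+\varepsilon T$. In the setting of [14] this is $\sqrt{HT}$, an improvement by a factor $\sqrt H$.
- If all nodes but one have a $0$-safe action, then $\Gamma\le B\sqrt{AK}$. This holds even if every interval has width of order $B$.

The range condition in (b) leaves room for noise around the values. With $B=3H$, it covers every envelope with values in $[0,H]$. The hard targets use random signed rewards and early termination. The formula cannot hold for every envelope if rewards must be nonnegative: setting $U=0$ at step 1 then forces zero regret.

### 3.2 Untrusted reuse

Now the agent receives a table $\hat Q$ with values in $[-B,B]$, in which $m\ge0$ entries are *flagged* as needing to be relearned. Nothing is promised about the other entries. Let
$$\varepsilon=\max_{e\text{ unflagged}}|\hat Q(e)-Q^*(e)|.$$
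The agent knows neither $\varepsilon$ nor $C$. It chooses the worst-case regret $R$ that it will tolerate.

Let $\mathcal F$ be the set of tables that equal $\hat Q$ on unflagged entries, and take multiples of $1/K$ in $[-1,1]$ on flagged ones.

**Algorithm 2: Reuse with spot checks.** Let $\Pi$ be the set of all deterministic policies. For $\Delta=1/2,1/4,\dots$, ending with the first value that is at most $R/K$:

1. Compute estimates $\hat d_\pi$ for all $\pi\in\Pi$ by Lemma 5.1, with $\eta=\Delta/8$.
2. Run the spot check of Lemma 5.3. Choose $f\in\mathcal F$ that passes and has $\pi_f\in\Pi$. If there is none, give up.
3. Remove from $\Pi$ every policy with $\langle\hat d_\pi,g_f\rangle>3\Delta$.

Also give up before step 1 or 2 if its expected number of episodes exceeds $R/\Delta$. Giving up means running Algorithm 1 with all actions shortlisted.

If every stage succeeds, run Algorithm 1 with shortlists consisting of the flagged actions and the best unflagged action according to $\hat Q$. In all cases, stop after $K$ episodes.

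**Theorem 2 (Untrusted reuse).** *Let $B\sqrt{SAHK}\le R\le BK$. For every $\hat Q$ and every target, Algorithm 2 has regret*
$$\tilde O\Bigg(\min\Bigg\{R,\ \ B\sqrt{mK}+H\sqrt C\,\varepsilon K+(m+1)\sqrt{H^3CSA}\;\frac{B^2K}{R}+BS^3A^3H^5\Bigg\}\Bigg).$$

For $R=B\sqrt{SAHK}$, the first guarantee is the minimax rate without transfer. The second becomes
$$\tilde O\Big(H\sqrt C\,\big[(m+1)B\sqrt K+\varepsilon K\big]+BS^3A^3H^5\Big).$$
The number of states now appears explicitly only in a term that grows at most polylogarithmically in $K$.

**Theorem 3 (The price of distrust).** *Let $A=2$, let $G$ be a power of two dividing $S$, and let $H\ge2+\log_2G$. Let $B\sqrt{SK}\le R\le BK/10$. There is a target $\mathcal M_0$ with $C=2G$ and the following property. Any algorithm that is given the exact $Q^*$ of $\mathcal M_0$, and has regret at most $R$ on every target, has regret on $\mathcal M_0$ at least*
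$$\frac{\sqrt{GS}}{160}\cdot\frac{B^2K}{R}.$$

Take an exact table, two actions, a logarithmic horizon and $BK/R$ large. Then Theorems 2 and 3 agree up to logarithms, and the optimal product of the two guarantees is $\tilde\Theta(\sqrt{CS}\,B^2K)$. The linear dependence on $S$ in [3] is necessary at the extreme $C\asymp S$.

## 4 Proof for Trusted Reuse

Algorithm 1 skips over settled nodes, an idea of Xu, Ma and Du [18]. Its exponential backup and $1/b$ bonus are related to [10] and [9]. The counting argument in the next lemma is the profile technique of Zhang, Chen, Lee and Du [19]. Their theorem concerns equal layers with no skipping, so we give a full proof.

**Lemma 4.1 (Learning on shortlists).** *For any shortlists, the regret of Algorithm 1 against the best policy that respects them is $O(\iota\sqrt{nK})$.*

*Proof.* We may assume $0<\iota\sqrt{n/K}\le1/100$, since otherwise the claim is trivial. Let $Q^\circ$ and $V^\circ$ be the optimal values under the shortlists. Only $M=O(n\iota)$ batches can ever be completed.

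Fix an entry and a function $V$ with values in $[-1,1]$. Let $X=\bar r+V(z')$, with mean $\bar X$ and variance $\sigma^2$. Put $y=\lambda(X-\bar X)$ and $u=e^y-1$. Since $|y|\le0.06$, we have $y^2/3\le u-y\le y^2$ and $u^2\le2y^2$. Using $e^v\le1+v+v^2$ for $|v|\le1$, we get
$$\mathbb E\,e^{u-3\lambda^2\sigma^2}\le1,\qquad \mathbb E\,e^{-u/6}\le1. \tag{3}$$

*Optimism.* Take $V=V^\circ$ in the second inequality. By Markov's inequality, with high probability the sum of $u$ over every batch is at least $-6\iota$. Call this event $\mathcal G$.

On $\mathcal G$, suppose the algorithm has $V\ge V^\circ$ at later nodes. Then the argument of its logarithm is at least
$$e^{\lambda Q^\circ(e)}(1-6\iota/b)+7\iota/b\ge e^{\lambda Q^\circ(e)}.$$
By backward induction, $Q\ge Q^\circ$ in every episode, and the lower clip is never active.

*Surpluses.* For each play of an entry $e$, define $X$, $\sigma^2$ and $u$ using the algorithm's current $V$. Let $s=Q(e)-\bar X$, so that $s\le4$. Summing over all plays at decision nodes, put
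$$P=\mathbb E\sum s^+,\qquad \Sigma=\mathbb E\sum\sigma^2.$$
By telescoping and optimism, the regret is at most $P+O(1)$.

On $\mathcal G$, a play that uses a batch of size $b$ satisfies, by $\log(1+v)\le v$,
$$s^+\le3\lambda\sigma^2+\frac{Y^++8\iota}{\lambda b},\qquad Y=\sum_{\text{batch}}(u-3\lambda^2\sigma^2).$$
Such a batch is used for at most $2b$ plays. Accounting separately for first plays and for the complement of $\mathcal G$, we obtain
$$P\le3\lambda\Sigma+\frac2\lambda\,\mathbb E\sum_{\text{batches}}\max Y^++O(M\iota/\lambda). \tag{4}$$
Each maximum is over the episodes that use the batch, and is zero if there are none.

*Counting.* A *schedule* consists of an ordering of the $M$ batches and, for each batch, either a prefix of that ordering or the instruction "omit". There are at most $(M+2)^{2M}$ schedules. A prefix determines a function $V$: run the backward pass using each entry's largest batch in the prefix.

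For a fixed schedule, let $Z$ be the sum of $Y$ over the batches not omitted, each evaluated with the $V$ of its assigned prefix. Values of $V$ after step $h$ depend only on outcomes of entries after step $h$. Given those outcomes, the batches at step $h$ are independent. Conditioning one step at a time and using (3) gives $\mathbb Ee^Z\le1$. Hence
$$\mathbb E\max_{\text{schedules}}Z\le2M\log(M+2).$$

Order the batches by their actual completion times, with uncompleted batches last. Every $V$ used by the algorithm then comes from a prefix. So the sum in (4) equals $Z$ for some schedule, and
$$P\le3\lambda\Sigma+O(n\iota^2/\lambda). \tag{5}$$

*Variance.* At a decision node $z$, or at $z=\bot$, let $\Psi=3+(\text{reward so far in the episode})+V(z)$. It lies in $[0,6]$. Its next value $\Psi'$ satisfies
$$\mathbb E[\Psi'^2\mid\text{past}]=(\Psi-s)^2+\sigma^2\ge\Psi^2-12s^++\sigma^2.$$
Summing gives $\Sigma\le36K+12P$. Since $36\lambda<1/2$, inequality (5) yields $P=O(\lambda K+n\iota^2/\lambda)=O(\iota\sqrt{nK})$. ∎

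The next lemma shows that every open decision contains a testing problem.

**Lemma 4.2 (Hard rows).** *Let $\delta>0$ and $w(z,\delta)\ge1$, and write $\ell=\ell(z)$. The following values lie in the envelope.*

*(i) If $w(z,\delta)\ge2$: the value $\ell+\delta$ for any one contender, and $\ell$ for the other contenders.*

*(ii) If $w(z,\delta)=1$: either $(\ell+\delta,\ \ell)$ or $(v-\delta,\ v)$ for a pair of actions $(b,c)$. Here $b$ is the contender and $v$ is a number in $[\ell,\ell+\delta]$.*

*Proof.* The interval of a contender contains $[\ell,\ell+\delta]$, which gives (i).

For (ii), let $c$ maximize $U(z,\cdot)$ among actions other than $b$, and put $v=U(z,c)$. Since $b$ is not safe and $c$ is not a contender, $L(z,b)+\delta<v\le\ell+\delta$. Thus $L(z,b)<\ell$. Some other action therefore attains $\ell$, and so $v\ge\ell$. All four memberships follow. ∎

**Proof of Theorem 1.** For (a), each shortlist at step $h$ contains an action whose gap is at most $\varepsilon_h$. Some policy respecting the shortlists therefore has loss at most $\sum_h\varepsilon_h$. A node without a safe action has at least one contender, so $n\le2\sum_hw_h(\varepsilon_h)$. Lemma 4.1 and the trivial bound $2K$ finish this part.

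For (b), assume $\Gamma>0$.

*Scales.* Let $\varepsilon_h$ now be the least $\varepsilon\ge0$ with $w_h(\varepsilon)\le\Gamma\varepsilon$, and put $\bar\varepsilon=\sum_h\varepsilon_h$. By (2), $\Gamma\le K\bar\varepsilon+\sqrt{K\bar\varepsilon\,\Gamma}$, so $K\bar\varepsilon\ge\Gamma/3$. With $\gamma=10^{-4}$, set
$$\omega_h=\frac{\varepsilon_h}{\bar\varepsilon},\qquad \delta_h=\frac{\gamma\Gamma\omega_h}K,\qquad p_h=\frac{\omega_h+\omega_{h+1}}4,$$
where $\omega_0=\omega_{H+1}=0$. Note that $\sum_{h\ge1}p_h\le1/2$.

If $\delta_h>0$, then $\delta_h<\varepsilon_h$. So $w_h:=w_h(\delta_h)$ exceeds $\Gamma\delta_h$, and
$$K\delta_h^2/w_h\le\gamma\omega_h\le4\gamma\min\{p_{h-1},p_h\}. \tag{6}$$
At such a step, define $\nu_h(z)=w(z,\delta_h)/w_h$, and call the nodes in its support *hard*. At other steps, let $\nu_h$ be any distribution on the nodes.

*The targets.* At each hard node, choose one of the alternatives in Lemma 4.2 with $\delta=\delta_h$, uniformly and independently. Call the actions involved *live*. Give every other entry the value $L$. This defines a table $q$ in the envelope. Put
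$$W_h=\mathbb E_{z\sim\nu_h}[V_q(z)-\ell(z)]\in[0,\delta_h],\qquad W_{H+1}=0.$$

Episodes start from $\nu_1$. A *move of value $t$* from a node $z$ at step $h$ has the following outcomes.

- With probability $1-p_h$, it goes to $z'\sim\nu_{h+1}$ and pays $\ell(z)-\ell(z')$. At step $H$ we use $z'=\bot$ and $\ell(\bot)=0$.
- With probabilities $p_h/2\pm y$, it terminates and pays $\ell(z)\pm1/2$, where $y=t-\ell(z)-(1-p_h)W_{h+1}$.

A live action makes a move of value $q(z,a)$. Any other action *crashes* with probability $\frac32(\ell(z)-L(z,a))$, which ends the episode with reward $\ell(z)-2/3$. If it does not crash, it makes a move of value $\ell(z)$.

These are valid probabilities, since $\ell(z)-L(z,a)\le2/3$ and $|y|\le\delta_h+\delta_{h+1}\le p_h/4$. Backward induction gives $Q^*=q$. The return from $z$ is $\ell(z)$ plus one of $0$, $\pm1/2$ and $-2/3$, so it lies in $[-1,1]$. Bounding KL divergence by $\chi^2$ divergence, two moves with parameters $y$ and $y'$ have divergence at most
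$$8(y-y')^2/p_h. \tag{7}$$

*Reaching the hard nodes.* If the regret exceeds $K/6$ on one of these targets, we are done, because $\Gamma\le K$. Otherwise the expected number of crashes is at most $\frac32\cdot\frac K6=\frac K4$. On each target, at least $K/4$ episodes then reach any given step in expectation.

Fix a hard node $z$ at step $h$. In each episode that reaches step $h$, take the probability with which the algorithm would have played $a$ had the node been $z$. Let $\tau_a$ be the sum of these probabilities divided by $K$, and let $\tau=\sum_a\tau_a$. These are functions of the transcript with values in $[0,1]$. The expected number of plays of $(z,a)$ is $K\nu_h(z)\,\mathbb E\tau_a$, and $\mathbb E\tau\ge1/4$.

Now condition on the alternatives chosen at all other nodes.

*Case (i).* Let $j=w(z,\delta_h)$. Let $\mathbb P_a$ be the law of the transcript when contender $a$ is best. Here $W_h$ does not depend on $a$. Let $\mathbb P_0$ be the law obtained by giving every contender at $z$ a move of value $\ell(z)$, with all other moves unchanged.

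By (7) and (6), the average over $a$ of $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$ is at most
$$\frac{K\nu_h(z)}j\cdot\frac{8\delta_h^2}{p_h}\le32\gamma.$$
By Pinsker's inequality, the average total variation distance is at most $4\sqrt\gamma$. Therefore
$$\frac1j\sum_a\mathbb E_a[\tau-\tau_a]\ge\frac12\mathbb E_0\tau-4\sqrt\gamma\ge\frac18-6\sqrt\gamma\ge\frac1{16}.$$

*Case (ii).* The two alternatives change $y$ by at most $2\delta_h$ at $z$, by at most $\delta_h/w_h$ at step $h-1$, and nowhere else. By (7) and (6), the KL divergence between the transcripts is at most $(32+8)\cdot4\gamma$. Their total variation distance is thus at most $9\sqrt\gamma$.

In the first alternative, every action except $b$ has gap at least $\delta_h$. In the second, $b$ has gap $\delta_h$. Moreover,
$$\tfrac12\big(\mathbb E_{\text{first}}[\tau-\tau_b]+\mathbb E_{\text{second}}[\tau_b]\big)\ge\tfrac12\big(\tfrac14-9\sqrt\gamma\big)\ge\tfrac1{16}.$$

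In both cases, $z$ contributes at least $K\nu_h(z)\delta_h/16$ to the average regret. Summing over hard nodes gives $K\sum_h\delta_h/16=\gamma\Gamma/16$. ∎

## 5 Proof for Untrusted Reuse

The spot check rests on two facts. First, a sum of squared residuals can be estimated with fewer samples than the residuals themselves, as in distribution testing and sublinear value estimation [11, 7]. Second, only a few randomly chosen policies need to be examined precisely.

We begin with rough estimates of the occupancies, following the layered exploration of Qiao, Yin, Min and Wang [12].

**Lemma 5.1 (Rough occupancies).** *Let $\Pi$ be a nonempty set of deterministic policies and let $\eta\in(0,1)$. Playing policies in $\Pi$ for $O(S^3A^2H^5\iota/\eta)$ episodes gives estimates such that, with high probability, for all $\pi\in\Pi$,*
$$\hat d_\pi\le d_\pi,\qquad \sum_e\big(d_\pi(e)-2\hat d_\pi(e)\big)^+\le\eta.$$
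*Every nonzero $\hat d_\pi(e)$ is at least $\eta/(4N)$.*

*Proof.* Treat the start of an episode as an entry at step 0. We build a substochastic estimate $\hat P$ of the transition kernel $P$ one step at a time. Let $\hat d_\pi$ be the occupancy of $\pi$ under $\hat P$.

For each entry $e$ at the current step, choose $\pi_e\in\Pi$ maximizing $\hat d_\pi(e)$, and play it $n_0$ times. *Keep* the transition $(e,z')$ if it occurs at least $c_1H^2\iota$ times, for a large constant $c_1$. In that case, let $\hat P(z'|e)$ be $1-1/(4H)$ times its empirical conditional frequency. Otherwise let it be zero.

By Chernoff bounds, with high probability:

- every kept transition has $(1-\frac1{2H})P(z'|e)\le\hat P(z'|e)\le P(z'|e)$;
- every other transition has $d_{\pi_e}(e)P(z'|e)=O(H^2\iota/n_0)$.

Let $\tilde d_\pi(e)$ be the probability of playing $e$ after kept transitions only. The first property gives $\hat d_\pi\le\tilde d_\pi\le2\hat d_\pi$, and clearly $\tilde d_\pi\le d_\pi$. In particular,
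$$\tilde d_\pi(e)\le2\hat d_{\pi_e}(e)\le2d_{\pi_e}(e).$$

Sum over the first transition used that was not kept. By the second property, $\pi$ uses such a transition with probability $O(NSH^2\iota/n_0)$. So $n_0=O(NSH^3\iota/\eta)$ ensures $\sum_e(d_\pi(e)-\tilde d_\pi(e))\le\eta/2$. Finally, round estimates below $\eta/(4N)$ down to zero. This costs at most another $\eta/2$. ∎

For the next two lemmas, assume that these conclusions hold with $\eta=\Delta/8$, where $\Delta\ge1/(2K)$. For $p=1,1/2,1/4,\dots$, define the *bucket*
$$E_p=\Big\{e:\ p/2<\max_{\pi\in\Pi}\hat d_\pi(e)\le p\Big\}.$$
There are at most $\iota$ nonempty buckets. Since $\hat d_\pi\le d_\pi$,
$$p|E_p|\le2HC. \tag{8}$$
For a fixed bucket, put
$$X_f(\pi)=\sum_{e\in E_p}\hat d_\pi(e)^2\rho_f(e)^2.$$

**Lemma 5.2 (Checking one policy).** *Playing $\pi$ for $n\ge256N\iota/\Delta$ episodes gives estimates $\hat X_f(\pi)$ for all $f\in\mathcal F$. For each fixed $f$, with high probability,*
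$$|\hat X_f(\pi)-X_f(\pi)|\le\tfrac12X_f(\pi)+\kappa/n,$$
*where $\kappa=c_2\iota\sqrt{Hp}$ and $c_2$ is an absolute constant.*

*Proof.* Write $\hat d_e=\hat d_\pi(e)$, and consider the entries of $E_p$ with $\hat d_e>0$. They satisfy $n\hat d_e\ge8\iota$. With high probability, each is therefore played at least $n\hat d_e/2$ times.

Split the first $2\lfloor n\hat d_e/4\rfloor$ outcomes of $e$ into two halves. Average $r+V_f(z')-f(e)\in[-4,4]$ over each half, obtaining $\rho_f(e)+\xi_e$ and $\rho_f(e)+\xi'_e$. Define
$$\hat X_f(\pi)=\sum_e\hat d_e^{\,2}\,(\rho_f(e)+\xi_e)(\rho_f(e)+\xi_e').$$
If too few outcomes were observed, return zero.

The sample sizes are fixed in advance. So the variables $\xi_e$ and $\xi'_e$, defined from the pre-drawn sequences, are independent and centered. They are sub-Gaussian with variance proxy $O(1/(n\hat d_e))$.

The error has a linear part and a product part. The linear part is sub-Gaussian with variance proxy $O(pX_f(\pi)/n)$. With high probability, its absolute value is at most $X_f(\pi)/2+O(p\iota/n)$.

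The product part is a sum of independent centered variables with sub-exponential norms $a_e=O(\hat d_e/n)$. Bernstein's inequality [15, Theorem 2.8.1] bounds its absolute value by $O(\|a\|_2\sqrt\iota+\|a\|_\infty\iota)$, except with probability $2e^{-\iota}$. Since $\sum_e\hat d_e^{\,2}\le Hp$ and $\hat d_e\le p$, the claim follows. ∎

We next choose which policies to check and how precisely. The first choice is an optimal design in the sense of Kiefer and Wolfowitz [6], applied to the squared occupancies. The second is a form of precision sampling [1].

**Lemma 5.3 (Spot check).** *There is a test that plays only policies in $\Pi$ and has the following properties with high probability.*

*(a) Every $f\in\mathcal F$ that passes has $\langle d_\pi,|\rho_f|\rangle\le\Delta$ for all $\pi\in\Pi$.*

*(b) Every $f\in\mathcal F$ with $\|\rho_f\|_\infty\le\Delta/(32\iota H\sqrt C)$ passes.*

*Its expected number of episodes can be computed in advance, and is*
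$$\tilde O\Big((m+1)\big(\sqrt{H^3CSA}/\Delta^2+N^2/\Delta\big)\Big).$$

*Proof.* Fix a nonempty bucket, and set $\theta=\Delta^2/(512\,\iota^2|E_p|)$.

*Design.* Choose a distribution $\mu$ on $\Pi$ maximizing $\sum_{e\in E_p}\log\phi(e)$, where $\phi(e)=\mathbb E_{\pi\sim\mu}\hat d_\pi(e)^2$. By Carathéodory's theorem, $\mu$ may be supported on at most $N+1$ policies. Differentiating toward any $\pi\in\Pi$ gives $\sum_{e\in E_p}\hat d_\pi(e)^2/\phi(e)\le|E_p|$. By Cauchy–Schwarz,
$$\sum_{e\in E_p}\hat d_\pi(e)|\rho_f(e)|\le\sqrt{|E_p|\,\mathbb E_\mu X_f}\qquad\text{for all }\pi\in\Pi. \tag{9}$$

*One trial.* For each $\pi$ in the support of $\mu$, independently draw $\zeta_\pi$ uniformly from $(0,1)$, and set
$$t_\pi=\theta\max\{1,\ \zeta_\pi/\mu(\pi)\}.$$
Apply Lemma 5.2 with $n=\lceil\kappa/t_\pi+256N\iota/\Delta\rceil$. The trial *accepts* $f$ if $\hat X_f(\pi)\le3t_\pi$ throughout the support.

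Fix $f$. If $X_f(\pi)\le\theta$ for every $\pi$, Lemma 5.2 shows that $f$ is accepted with probability at least $0.9$.

Suppose instead that $\mathbb E_\mu X_f>32\theta$. When the estimates are accurate, acceptance requires $X_f(\pi)\le8t_\pi$ throughout the support. For a policy with $X_f(\pi)>8\theta$, this means $\zeta_\pi\ge\mu(\pi)X_f(\pi)/(8\theta)$. The probability that all these inequalities hold is at most
$$\exp\Bigg(-\frac1{8\theta}\sum_{\pi:\,X_f(\pi)>8\theta}\mu(\pi)X_f(\pi)\Bigg)\le e^{-3}.$$
So $f$ is accepted with probability at most $0.1$.

*The test.* Run $\Theta((m+1)\iota)$ independent trials for each bucket. A table *passes* if a majority of trials accept it in every bucket. Since $|\mathcal F|\le(2K+1)^m$, Hoeffding's inequality makes the majority correct in both cases above, for all tables and buckets at once.

If $f$ passes, the right side of (9) is at most $\Delta/(4\iota)$ in every bucket. Thus $\langle\hat d_\pi,|\rho_f|\rangle\le\Delta/4$. Since $|\rho_f|\le4$, Lemma 5.1 gives $\langle d_\pi,|\rho_f|\rangle\le\Delta/2+4\eta=\Delta$. This proves (a).

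Under the hypothesis of (b), inequality (8) gives $X_f(\pi)\le Hp\|\rho_f\|_\infty^2\le\theta$ for all $\pi$. So $f$ passes.

*Cost.* We have $\mathbb E[1/t_\pi]=\mu(\pi)(1+\log(1/\mu(\pi)))/\theta$. The entropy of $\mu$ is at most $\log(N+1)$. One trial therefore uses $\tilde O(\kappa/\theta+N^2/\Delta)$ episodes in expectation. Finally, $\kappa/\theta=\tilde O(|E_p|\sqrt{Hp}/\Delta^2)$, and by (8),
$$|E_p|\sqrt{Hp}=\sqrt{H\cdot|E_p|\cdot p|E_p|}\le\sqrt{2H^3CSA}.\qquad∎$$

**Proof of Theorem 2.** There are $O(\iota)$ stages. The failure events of Lemmas 5.1 and 5.3 contribute $O(1)$ to the regret, so we set them aside.

*An invariant.* We claim that at the start of stage $\Delta$, the set $\Pi$ contains every deterministic policy of loss at most $2\Delta$, and none of loss above $18\Delta$. This holds for $\Delta=1/2$.

Suppose the stage selects $f$. Both $\pi_f$ and an optimal policy lie in $\Pi$. Applying (1) and Lemma 5.3(a) to these two policies gives $|J^*-\mathbb EV_f(z_1)|\le\Delta$. Hence
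$$\big|J^*-J(\pi)-\langle d_\pi,g_f\rangle\big|\le2\Delta\qquad\text{for all }\pi\in\Pi. \tag{10}$$

A policy of loss at most $\Delta$ has $\langle\hat d_\pi,g_f\rangle\le\langle d_\pi,g_f\rangle\le3\Delta$, so it survives. Since $g_f\le2$, every survivor has $\langle d_\pi,g_f\rangle\le6\Delta+2\eta$, and so has loss at most $9\Delta$. This proves the invariant.

*Regret of the stages.* Every stage has $\Delta\ge R/(2K)$. By Lemmas 5.1 and 5.3, and since $m\le N$, the expected length of step 1 or 2 is at most $\Phi/\Delta$, where
$$\Phi=\tilde O\big((m+1)\sqrt{H^3CSA}\,K/R+S^3A^3H^5\big).$$
A step is executed only if its expected length is also at most $R/\Delta$. Each episode costs at most $18\Delta$. All stages together therefore cost $\tilde O(\min\{R,\Phi\})$.

*If the algorithm gives up.* By Lemma 4.1, the remaining regret is $\tilde O(\sqrt{NK})=\tilde O(R)$. We show that $R$ is then also bounded by the second expression in the theorem. If a step was too long, then $R\le\Phi$.

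Otherwise no table was selected. Some $f^\circ\in\mathcal F$ is within $\varepsilon'=\varepsilon+1/K$ of $Q^*$ on every entry. Its residuals are at most $2\varepsilon'$ in absolute value, and its greedy policy has loss at most $2H\varepsilon'$. If $\varepsilon'\le\Delta/(64\iota H\sqrt C)$, then Lemma 5.3(b) and the invariant would make $f^\circ$ eligible. So this inequality fails, and
$$R\le2K\Delta=\tilde O\big(H\sqrt C(\varepsilon K+1)\big).$$

*If every stage succeeds.* The greedy policy of the last selected table respects the final shortlists. By (10), its loss is at most $2R/K$. Each shortlist also contains an action of gap at most $2\varepsilon$. By Lemma 4.1 with $n\le2m$, the remaining regret is at most
$$\min\{2R,\ 2H\varepsilon K\}+\tilde O(\sqrt{mK}).$$
Since $\sqrt{mK}\le R$, both bounds follow. ∎

**Proof of Theorem 3.** Put $\Delta=5R/K\le1/2$ and $s=S/G$.

At the initial node, one action terminates with reward $\Delta$. The other enters a deterministic binary tree of depth $\log_2G$ with zero rewards. The path through the tree selects one of $G$ disjoint groups of $s$ states, and the agent moves to a uniformly random state of that group. There, both actions terminate with reward $\pm1$. Unreachable nodes terminate with reward zero. The last of these steps determines the coverability, which is $C=2G$.

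In $\mathcal M_0$ the final signs are fair, so each visit to a group costs $\Delta$.

For a group $i$ and $\sigma\in\{\pm1\}^s$, define $\mathcal M_{i,\sigma}$ by changing only that group. At its state $x$, the two actions have means $2\Delta\sigma_x$ and $-2\Delta\sigma_x$. In this target, every episode that avoids group $i$ costs at least $\Delta$.

A visit to group $i$ can be represented by a pair $(x,\xi)$, where the two actions pay $\xi$ and $-\xi$. These pairs are i.i.d., whatever actions are chosen. Let $t=\lfloor\sqrt s/(8\Delta^2)\rfloor$. Since $R^2\ge SK$, we have $t\le K/2$.

Compare the law of the first $t$ pairs under a uniformly random $\sigma$ with their law under $\mathcal M_0$. As in [11],
$$1+\chi^2=\mathbb E_{\sigma,\sigma'}\Big(1+\frac{4\Delta^2}s\langle\sigma,\sigma'\rangle\Big)^t\le\exp(8t^2\Delta^4/s)\le e^{1/8}.$$
So the total variation distance is at most $1/4$.

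Let $F_i$ be the event that group $i$ is visited at most $t$ times. It is determined by these $t$ pairs and by randomness whose law is the same in all the targets. If $F_i$ had probability at least $3/4$ under $\mathcal M_0$, it would have probability at least $1/2$ under some $\mathcal M_{i,\sigma}$. The regret there would be at least $\Delta K/4>R$, a contradiction.

Under $\mathcal M_0$, each group is therefore visited at least $(t+1)/4\ge\sqrt s/(32\Delta^2)$ times in expectation. The regret is at least
$$\frac{G\sqrt s}{32\Delta}=\frac{\sqrt{GS}\,K}{160R}.\qquad∎$$

## 6 Discussion and Future Work

With valid error bars, the minimax regret of $Q$-function reuse is given by (2), up to one logarithm. The optimal algorithm uses the table only to form shortlists, and then discards it. In the minimax sense, a trusted $Q$-function is therefore worth the actions that it rules out.

Without trust, the numerical values have a second use. They make the advice testable through its residuals, and this test can be much cheaper than learning the target. Protection against negative transfer is thus compatible with a leading regret term that depends on coverability instead of the number of states.

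Several questions remain open.

1. **Computation and memory.** Algorithm 1 runs in polynomial time, but it stores samples and so is not model-free. Algorithm 2 enumerates policies and tables, so its guarantee is statistical only.
2. **The remaining parameters in Theorem 2.** We have not shown that its dependence on $m$, $\varepsilon$, $A$ or $H$ is optimal. Its additive term is also large, so the improvement over learning from scratch requires many episodes.
3. **Nonnegative rewards.** When rewards are confined to $[0,1]$, an envelope also restricts the transitions. Our upper bounds still apply, but a formula that is tight for every envelope would have to account for these restrictions.
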